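\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\flow}{flow}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\last}{last}
\newcommand{\E}{\mathbb E}
\newcommand{\PV}{\textnormal{\textsc{plurality veto}}}

\title{Proportional Clustering, Balanced Committees,\\ and Constant Metric Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that if agents in an unknown metric space rank one another by distance, then these rankings suffice to choose $k$ centers and divide the agents equally among them at an expected cost within an absolute constant of the optimum. No distance is ever queried, and the constant depends on neither $k$ nor the number of agents. The rule also selects all agents with equal probability, and each of its outcomes is $7$-proportional. The same method gives constant distortion for minimum-weight perfect matching, the traveling salesperson problem, and Steiner forest.
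\end{abstract}

\section{Introduction}

When a single center is to be chosen, fairness and efficiency go together. \citet{KP} show that approximate proportionality under the Droop quota implies constant metric distortion. They also show that \PV{} \citep{KK}, which sees only rankings, enjoys both guarantees. They extend the fairness guarantee to $k$ centers. This paper is about the efficiency guarantee.

If every agent simply uses its closest center, the efficiency guarantee does not extend: from $k=3$ on, every ordinal rule has unbounded distortion \citep{CSV}. Later work therefore supplements the rankings with distance queries \citep{BCF,PS}. Proportionality, however, treats each center as the representative of $n/k$ agents. The corresponding objective is that of \citet{Monroe}, in which each center serves exactly this many agents.

We show that for this objective \emph{rankings alone give constant distortion, for every $k$ and in every metric space}, and that this is compatible with proportionality (Theorem~\ref{thm:main}). To our knowledge, no constant bound was known, even without the fairness requirement. The result is an existence theorem for a randomized rule. We do not optimize the constant and make no claim about running time.

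The proof has three steps. First, the metrics that could have produced given rankings all grow at most linearly, around each agent, in one common metric (Section~\ref{sec:metrics}). Second, this lets us merge solutions that are optimal for different such metrics, losing a constant factor regardless of how many are merged (Section~\ref{sec:merge}). Third, the minimax theorem turns merging into a rule (Section~\ref{sec:rule}). The second step is not specific to clustering, and it yields constant distortion for several network design problems (Section~\ref{sec:networks}).

\section{Proportional Clustering and Balanced Distortion}

A set $N$ of $n\ge2$ agents is located in a metric space $(\mathcal X,d)$. Agents may share a location, so $d$ is a pseudometric on $N$. Each agent $x$ reports a strict ranking $\succ_x$ of $N$ with itself in first place, and these rankings form the \emph{profile}. A pseudometric $d$ on $N$ is \emph{consistent} with the profile if $y\succ_x z$ implies $d(x,y)\le d(x,z)$. Nonnegative combinations of consistent pseudometrics are consistent. Throughout, $1\le k\le n$ and $\ell=n/k$, which need not be an integer.

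\subsection{Proportional clustering}

We write $d(x,W)=\min_{w\in W}d(x,w)$. The following notion is due to \citet{CFLM}.

\begin{definition}
A set $W\subseteq\mathcal X$ of $k$ centers is \emph{$\alpha$-proportional} if, for each $S\subseteq N$ with $|S|\ge n/k$ and each $c\in\mathcal X$, some $x\in S$ has $d(x,W)\le\alpha\, d(x,c)$. It is \emph{$\alpha$-Droop proportional} if this holds whenever $|S|>n/(k+1)$.
\end{definition}

With known distances, \citet{CFLM} achieve $\alpha=1+\sqrt2$. \citet{CDO} achieve the optimal factor $2$ when agent locations may serve as centers. \citet{KKK} obtain a constant factor from rankings, which \citet{KP} improve to $2+\sqrt5$ through the rank-JR axiom. \citet{EM} combine a constant factor with equal selection probabilities, using distances.

\subsection{Balanced distortion}

A \emph{balanced assignment} to centers $c_1,\dots,c_k$ is a nonnegative matrix $\sigma$ with $\sum_t\sigma(x,t)=1$ for each agent $x$ and $\sum_x\sigma(x,t)=\ell$ for each $t$. Its cost is $\sum_{x,t}\sigma(x,t)\,d(x,c_t)$. Let $\OPT$ be the infimum of this cost over all $c_1,\dots,c_k\in\mathcal X$, distinct or not, and all balanced assignments.

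An \emph{outcome} $(W,\sigma)$ consists of a set $W$ of $k$ agents and a vertex $\sigma$ of the polytope of balanced assignments to $W$. There are finitely many outcomes. If $k$ divides $n$, then $\sigma$ is integral, so it partitions $N$ into $k$ clusters of equal size.

\begin{definition}
An \emph{ordinal rule} maps each profile and each $k$ to a lottery over outcomes. It has \emph{balanced distortion} at most $C$ if its expected cost is at most $C\cdot\OPT$ in every metric space consistent with the profile.
\end{definition}

Thus the rule must choose the assignment, too, without knowing the distances. For $k=1$ this is the usual metric distortion \citep{ABEPS}, for which the value $3$ is achieved deterministically \citep{GHS,KK}. Models in which agents rank one another are studied by \citet{BCF}, with distance queries, and by \citet{CS}, for other objectives on the line.

\subsection{Combining proportionality and distortion}

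One might hope that Droop proportionality implies constant balanced distortion, as it does for $k=1$. In fact it rules it out, even when the distances are known.

\begin{theorem}\label{thm:droop}
Let $\alpha\ge1$ and $\gamma<k$. There is an instance on the line in which every balanced assignment to $\alpha$-Droop proportional centers costs more than $\gamma\cdot\OPT$.
\end{theorem}
\begin{proof}
Put $q$ agents at each of $\varepsilon,2\varepsilon,\dots,k\varepsilon$ and $q-1$ agents at $1$. As $q>n/(k+1)$, each of the first $k$ locations must be a center. The cost is then at least $(q-1)(1-k\varepsilon)$. One center at $1$ and $k-1$ centers at $0$ allow a cost of at most $\ell-(q-1)+nk\varepsilon=(q-1)/k+1+nk\varepsilon$. Choose $q$ large and then $\varepsilon$ small.
\end{proof}

With the quota $n/k$, the two goals can be met together. This is our main result. Table~\ref{tab} compares it with the earlier guarantees.

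\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an ordinal rule such that, for all $n$ and $k$,
\begin{enumerate}[label=(\roman*),nosep]
\item the rule has balanced distortion at most $C$,
\item each outcome in its support is $7$-proportional in every metric space consistent with the profile, and
\item each agent is a center with probability $k/n$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
& Centers & Proportionality & Balanced distortion\\
\midrule
\PV{} & $k=1$ & $2+\sqrt5$ (Droop) & $\le3$\\
Rank-JR with the Droop quota & any $k$ & $2+\sqrt5$ (Droop) & $\ge k$ (Theorem~\ref{thm:droop})\\
Theorem~\ref{thm:main} (randomized) & any $k$ & $7$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Guarantees from rankings alone. The factors $2+\sqrt5$ are due to \citet{KP}, and the bound $3$ is due to \citet{KK}.}
\label{tab}
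\end{table}

For the rest of the paper the profile is fixed. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Comparing Consistent Metrics}\label{sec:metrics}

Two consistent metrics may differ by unbounded factors. They do agree on which of two distances from a common agent is larger, and this is what we need to apply the following classical result of \citet{Frink}; see also \citet{Schroeder}.

\begin{lemma}[Frink]\label{lem:frink}
Let $\kappa$ be a positive function on the two-element subsets of $N$ such that $\kappa(x,z)\le2\max\{\kappa(x,y),\kappa(y,z)\}$ for all distinct $x,y,z$. Then the shortest-path metric $\delta$ with edge lengths $\kappa$ satisfies $\kappa/4\le\delta\le\kappa$.
\end{lemma}

\begin{theorem}\label{thm:common}
Let $d_1,\dots,d_m$ be consistent metrics on $N$, so that distinct agents have positive distance. There is a metric $\delta$ on $N$ such that, for all $j$ and all $x,y,z\in N$ with $y\ne x$,
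\[
d_j(x,z)\le 64\,d_j(x,y)\cdot\max\left\{1,\frac{\delta(x,z)}{\delta(x,y)}\right\}.
\]
\end{theorem}
\begin{proof}
A \emph{pair} is a two-element subset of $N$. Let $B(a,c)=\{b:b\succeq_a c\}$, and choose $\Lambda\ge2$ with $d_j(f)\le\Lambda d_j(e)$ for all $j$ and all pairs $e,f$. We build a directed graph on the pairs. For each ordered choice of distinct $a,c$, it has
\begin{itemize}[nosep]
\item a \emph{light} arc of value $2$ from $\{a,c\}$ to every pair contained in $B(a,c)$, and
\item a \emph{heavy} arc of value $\Lambda$ from $\{a,c\}$ to $\{a,c'\}$, where $c'$ directly follows $c$ in $\succ_a$, unless $c$ is last.
\end{itemize}
The value of a path is the product of the values of its arcs. Let $\pi(e,f)$ be the least value of a path from $e$ to $f$, with $\pi(e,e)=1$. Along an arc, each $d_j$ grows by a factor of at most the value of the arc.

Fix a pair $e^*$ consisting of some agent and the agent it ranks last. Then $d_j(f)\le2d_j(e^*)$ for all pairs $f$. Every pair reaches $e^*$ by heavy arcs followed by a light arc, so we may set $\kappa(e)=1/\pi(e,e^*)$. If $x,y,z$ are distinct and $x\succ_y z$, there is a light arc from $\{y,z\}$ to $\{x,z\}$, and hence $\kappa(x,z)\le2\kappa(y,z)$. Lemma~\ref{lem:frink} thus gives a metric $\delta$ with $\kappa/4\le\delta\le\kappa$.

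Write $d=d_j$. The claim is immediate if $z\succeq_x y$, so suppose that $y\succ_x z$, and let $e=\{x,y\}$ and $f=\{x,z\}$. Take a least-value path $e=e_0,\dots,e_r=e^*$, and let $p_i$ be the value of its first $i$ arcs. Then $d(e_i)\le p_id(e)$. Both points of $e_{i+1}$ are within $p_{i+1}d(e)$ of a point of $e_i$, and $p_{i+1}\ge2p_i$. By induction,
\begin{equation}\label{eq:drift}
d(x,b)\le2p_i\,d(e)\qquad\text{for all }b\in e_i.
\end{equation}
It suffices to find an index $t$ with
\begin{equation}\label{eq:index}
d(f)\le4p_t\,d(e)\qquad\text{and}\qquad\pi(f,e_t)\le4.
\end{equation}
Indeed, then $\pi(f,e^*)\le4\pi(e,e^*)/p_t$, so $d(f)/d(e)\le16\kappa(f)/\kappa(e)\le64\delta(f)/\delta(e)$.

Let $i$ be maximal such that $e_0,\dots,e_i$ are all contained in $B(x,z)$. Then $\pi(f,e_i)\le2$. If $i=r$, then $d(f)\le2d(e_r)$, and $t=r$ satisfies \eqref{eq:index}. Otherwise, $e_{i+1}$ contains an agent that $x$ ranks below $z$, and \eqref{eq:drift} gives $d(f)\le2p_{i+1}d(e)$. If the arc from $e_i$ to $e_{i+1}$ is light, take $t=i$.

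It remains to treat a heavy arc from $e_i=\{a,c\}$ to $e_{i+1}=\{a,c'\}$. If $x,z\in B(a,c)$, then $d(f)\le2d(e_i)$, and again $t=i$ works. Otherwise, some $b\in\{x,z\}$ satisfies $c'\succeq_a b$. Since $a,b\in B(x,z)$, two light arcs lead from $f$ via $\{a,b\}$ to $\{a,c'\}$. Hence $t=i+1$ works.
\end{proof}

We use this theorem through functions that describe the size, in $d_j$, of the $\delta$-ball of radius $s\ge0$ around $x$. Set
\[
g_j(x,s)=\max_{u\ne v}\ d_j(u,v)\cdot\min\left\{1,\frac{s}{\delta(x,u)+\delta(u,v)}\right\},
\]
and let $\omega_j(x,s)=g_j(x,s)/s$ for $s>0$.

\begin{lemma}\label{lem:size}
The following hold for every $j$ and all distinct $x,y\in N$.
\begin{enumerate}[label=(\alph*),nosep]
\item The function $g_j(x,\cdot)$ is continuous, bounded, nondecreasing, and zero at $0$. The function $\omega_j(x,\cdot)$ is bounded and nonincreasing.
\item $g_j(y,s)\le g_j(x,s+\delta(x,y))$.
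\item $g_j(x,s+a)\le g_j(x,s)+a\,\omega_j(x,s+a)$ for $a>0$.
\item $d_j(x,y)\le g_j(x,\delta(x,y))\le128\,d_j(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds for each term of the maximum, and (c) follows from (a). Part (b) follows from the triangle inequality and $\min\{1,s/A\}\le\min\{1,(s+a)/(A+a)\}$ for $a\ge0$. For the lower bound in (d), take $(u,v)=(x,y)$. For the upper bound, $A=\delta(x,u)+\delta(u,v)$ is at least $\delta(x,u)$ and at least $\delta(x,v)$. Theorem~\ref{thm:common} therefore gives
\[
d_j(u,v)\le d_j(x,u)+d_j(x,v)\le128\,d_j(x,y)\max\{1,A/\delta(x,y)\}.\qedhere
\]
\end{proof}

\section{Merging Solutions for Different Metrics}\label{sec:merge}

We encode solutions as flows. For instance, sending one unit from each agent to its center in a balanced clustering gives a flow in which the amounts absorbed by the centers vanish modulo $\ell$.

Let $\Gamma$ be an abelian group with a \emph{norm}, that is, a nonnegative function satisfying $\|0\|=0$, $\|{-a}\|=\|a\|$, and $\|a+b\|\le\|a\|+\|b\|$. A \emph{demand} is a function $\mu\colon N\to\Gamma$ with sum zero. Consider a graph with nonnegative edge lengths whose vertex set contains $N$. A \emph{flow for $\mu$} assigns values $\varphi(u,v)=-\varphi(v,u)\in\Gamma$ to the edges so that the net outflow is $\mu(x)$ at each $x\in N$ and zero elsewhere. Its cost is the sum over all edges $e$ of $\|\varphi(e)\|$ times the length of $e$. Let $\flow_\mu(d)$ be the infimum of this cost in the complete graph on $N$ with lengths $d$.

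\begin{theorem}\label{thm:merge}
There is an absolute constant $C_1$ with the following property. Let $d_1,\dots,d_m$ be consistent pseudometrics with sum $D$, let $\mu$ be a demand, and let $\varepsilon>0$. Then there is a finite graph with nonnegative edge lengths, whose vertex set contains $N$, such that
\begin{enumerate}[label=(\roman*),nosep]
\item every path between agents $x$ and $y$ has length at least $D(x,y)$, and
\item some flow for $\mu$ in this graph costs at most $C_1\sum_j\flow_\mu(d_j)+\varepsilon$.
\end{enumerate}
\end{theorem}

Fix flows $\varphi_j$ on $N$ whose costs in $d_j$ are sufficiently close to $\flow_\mu(d_j)$. Adding a small constant to all distances between distinct agents preserves consistency, only strengthens (i), and changes these costs arbitrarily little. We may thus assume that each $d_j$ is a metric. Take $\delta$, $g_j$, and $\omega_j$ from Section~\ref{sec:metrics}, and put $G=\sum_jg_j$ and $\Omega=\sum_j\omega_j$. By summation, Lemma~\ref{lem:size} also holds for $G$, $\Omega$, and $D$.

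The plan is to stack copies of $N$, one for each scale, and to decide at random which flow $\varphi_j$ is used at each place and scale. Switching between flows has a price. We can pay it because we switch to $\varphi_j$ only at scales where $g_j$ has just grown and $\omega_j$ is about to drop.

A related choice of scales is made by \citet{GP}, who approximate all concave cost functions at once in single-sink buy-at-bulk. In our setting the relevant scales vary from place to place. The stack of copies is inspired by hyperbolic fillings \citep{BP}, and we coordinate random choices by exponential clocks \citep{KT,BNS}.

\subsection{The layered graph}

Choose $\tau_0$ larger than all values of $\Omega$, and let $\tau_i=\tau_0/16^i$. Define
\[
s_i(z)=\max\{s\ge0:G(z,s)\ge\tau_is\},\qquad
T_i(x)=\max_{z\in N}\bigl(s_i(z)-\delta(x,z)\bigr),
\]
and let $H_i(x)=G(x,T_i(x))$. Both $T_i(x)$ and $H_i(x)$ are zero for $i=0$ and nondecreasing in $i$.

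\begin{lemma}\label{lem:scales}
For all $i\ge0$ and $x,y\in N$, we have
\begin{enumerate}[label=(\alph*),nosep]
\item $G(x,s)\le\tau_is$ for all $s\ge T_i(x)$,
\item $\tau_iT_i(x)/2\le H_i(x)\le\tau_iT_i(x)$ and $T_{i+1}(x)\ge8T_i(x)$, and
\item $|T_i(x)-T_i(y)|\le\delta(x,y)$ and $|H_i(x)-H_i(y)|\le2\tau_i\delta(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds by continuity and $T_i(x)\ge s_i(x)$, and it gives the upper bound in (b). For the lower bound, suppose that $T_i(x)>0$ is attained at $z$, and let $s=s_i(z)$. Then $\delta(x,z)\le s$ and $T_i(x)\le s$. Lemma~\ref{lem:size}(b) gives $G(x,2s)\ge G(z,s)\ge\tau_is$, so $\Omega(x,T_i(x))\ge\Omega(x,2s)\ge\tau_i/2$. It follows that $\tau_{i+1}T_{i+1}(x)\ge H_{i+1}(x)\ge H_i(x)\ge\tau_iT_i(x)/2$, which completes (b).

The first part of (c) follows from the triangle inequality. Together with Lemma~\ref{lem:size}(b),(c) and part (a), it yields $H_i(y)\le G(x,T_i(x)+2\delta(x,y))\le H_i(x)+2\tau_i\delta(x,y)$.
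\end{proof}

Fix a large integer $I$. The \emph{layered graph} has vertex set $N\times\{0,\dots,I\}$, and we identify $x$ with $(x,0)$. A \emph{horizontal} edge of length $\tau_i\delta(x,y)$ joins $(x,i)$ and $(y,i)$ for all $x\ne y$. A \emph{vertical} edge of length $H_i(x)-H_{i-1}(x)$ joins $(x,i-1)$ and $(x,i)$. Call $H_i(x)$ the \emph{height} of $(x,i)$. By Lemma~\ref{lem:scales}(c), the height changes along a path by at most twice the length of the path.

\begin{lemma}\label{lem:noshortcut}
Every path between agents $x$ and $y$ in the layered graph has length at least $D(x,y)/31$.
\end{lemma}
\begin{proof}
We cut the path into pieces. From the current vertex, of height $h$, take the longest initial subpath $Q$ of length at most $h/8$. The next piece is $Q$ together with the following edge. If there is no following edge, then $Q$ ends at height $0$. This forces $h=0$, so $Q$ has only vertical edges and can be ignored.

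All heights on $Q$ lie in $[3h/4,5h/4]$. Let $(z,i)$ be a vertex of $Q$ with $i$ maximal. The horizontal edges of $Q$ have total $\delta$-length at most $h/(8\tau_i)\le H_i(z)/\tau_i\le T_i(z)$. By Lemma~\ref{lem:size}(d), each vertex $(u,t)$ of $Q$ thus satisfies $D(z,u)\le H_i(z)\le5h/4$. If the following edge is horizontal, say from $(u,t)$ to $(v,t)$, then
\[
D(u,v)\le G(u,\delta(u,v))\le\max\{H_t(u),\tau_t\delta(u,v)\}.
\]
The piece has length $L>h/8$, so the agents underlying its two ends have $D$-distance at most $15h/4+L\le31L$. Sum over the pieces.
\end{proof}

\subsection{Choosing a flow at each place and scale}

In this subsection we fix an agent $x$ and mostly omit it from the notation. Let $h_{j,i}=g_j(x,T_i(x))$, so that $\sum_jh_{j,i}=H_i$. Let $\rho_i=T_i/T_{i+1}\le1/8$, with $\rho_i=0$ if $T_i=0$. For $i\ge1$ and $j\in\{1,\dots,m\}$, define the weight
\[
w_{j,i}=\Bigl(\min\bigl\{h_{j,i}-h_{j,i-1},\ h_{j,i}-2\rho_ih_{j,i+1}\bigr\}\Bigr)^+,
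\]
where $a^+=\max\{a,0\}$. The first term is the recent growth of $g_j$. The second is positive only if $\omega_j$ more than halves between $T_i$ and $T_{i+1}$. These restrictions leave enough weight.

\begin{lemma}\label{lem:weight}
The accumulated weight $A_i=\sum_{t=1}^i\sum_{j=1}^mw_{j,t}$ satisfies $H_i/8\le A_i\le H_i$.
\end{lemma}
\begin{proof}
The upper bound follows by telescoping. Call a layer $t\ge1$ \emph{good for $j$} if $4\rho_th_{j,t+1}\le h_{j,t}$. If $t$ is good, then $w_{j,t}\ge(h_{j,t}-h_{j,t-1})/2$. If it is not, then $h_{j,t}\le h_{j,t+1}/2$.

Suppose that $i$ is good for $j$, and let $t\ge1$ be minimal such that $t,\dots,i$ are all good for $j$. Either $t=1$ or $t-1$ is not good, and in both cases $h_{j,t-1}\le h_{j,i}/2$. Hence $w_{j,t}+\dots+w_{j,i}\ge h_{j,i}/4$. Over the indices $j$ for which $i$ is not good, the numbers $h_{j,i}$ sum to at most $4\rho_iH_{i+1}\le4\tau_{i+1}T_i\le H_i/2$. The remaining indices therefore contribute at least $H_i/8$ to $A_i$.
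\end{proof}

We add a symbol $0$, meaning ``keep the current flow'', with weight
\[
w_{0,i}=\Bigl(H_i/16-\sum_{j=1}^mw_{j,i}\Bigr)^+ .
\]
The total weight $Z_i=\sum_{j=0}^mw_{j,i}$ then lies in $[H_i/16,H_i]$. For $0\le j\le m$ and $1\le i\le I$, draw independent exponential random variables $E_{j,i}$ of mean one, \emph{shared by all agents}. If $H_i(x)>0$, let $J_i(x)$ be the index $j$ minimizing $E_{j,i}/w_{j,i}(x)$. It equals $j$ with probability $w_{j,i}(x)/Z_i(x)$. If $H_i(x)=0$, let $J_i(x)=0$. Finally, let $\last_i(x)$ be the largest $t\in\{i,\dots,I\}$ with $J_{i+1}(x)=\dots=J_t(x)=0$. It depends only on the random variables of the layers above $i$.

\begin{lemma}\label{lem:last}
If $H_i(x)>0$, then $\E\bigl[H_{\last_i(x)}(x)\bigr]\le16H_i(x)$.
\end{lemma}
\begin{proof}
For $t>i$, Lemma~\ref{lem:weight} gives
\[
\Pr[J_t=0]=\left(1-\frac{16(A_t-A_{t-1})}{H_t}\right)^+\le\left(1-\frac{2(A_t-A_{t-1})}{A_t}\right)^+\le\left(\frac{A_{t-1}}{A_t}\right)^2.
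\]
By independence, $\Pr[\last_i\ge t]\le(A_i/A_t)^2$. Thus $\Pr[A_{\last_i}\ge aA_i]\le a^{-2}$ for $a\ge1$, and $\E[A_{\last_i}]\le2A_i$. Apply Lemma~\ref{lem:weight} once more.
\end{proof}

We also need the standard estimate for shared clocks.

\begin{lemma}\label{lem:clocks}
Let $H_i(x),H_i(y)>0$ and $\Delta_i=\sum_{j=0}^m|w_{j,i}(x)-w_{j,i}(y)|$. For $0\le j\le m$,
\[
\Pr[J_i(x)=j\ne J_i(y)]\le\frac{|w_{j,i}(x)-w_{j,i}(y)|}{Z_i(x)}+\frac{w_{j,i}(x)\,\Delta_i}{Z_i(x)^2}.
\]
\end{lemma}
\begin{proof}
Give $j$ the smaller of its two weights and every other index the larger of its two weights. If $j$ wins under these weights, it wins at both agents. This has probability at least $\min\{w_{j,i}(x),w_{j,i}(y)\}/(Z_i(x)+\Delta_i)$. Subtract this from $w_{j,i}(x)/Z_i(x)$.
\end{proof}

\subsection{Routing a single edge}

A \emph{chain} is an integer combination of oriented edges of the layered graph, where reversing an edge changes its sign. Its length $|K|$ is the sum of the edge lengths, weighted by the absolute values of the coefficients. Two chains are \emph{equivalent} if they have the same net outflow at every vertex.

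For $j\ge1$, let $V_{j,i}(x)$ be the vertical path from $(x,i-1)$ up to $(x,\last_i(x))$ if $J_i(x)=j$, and zero otherwise. Put $V_j(x)=\sum_iV_{j,i}(x)$. To $V_1(x)$ we also add the vertical path from $(x,0)$ to the last vertex of height zero above $x$, which has length zero. In the first layer with $H_i(x)>0$, Lemma~\ref{lem:weight} gives $w_{0,i}(x)=0$, so $J_i(x)\ne0$. Hence $\sum_{j=1}^mV_j(x)$ is the whole vertical path from $(x,0)$ to $(x,I)$.

The next lemma is the core of the proof. It lets us charge each edge of $\varphi_j$ to $d_j$ alone.

\begin{lemma}\label{lem:edge}
For each $j\ge1$ and all distinct $x,y\in N$, there is a random chain $K_j(x,y)$, equivalent to $V_j(x)-V_j(y)$, with $\E|K_j(x,y)|=O(d_j(x,y))$.
\end{lemma}
\begin{proof}
Write $\lambda=\delta(x,y)$. The letter $v$ always denotes one of $x,y$, and $v'$ denotes the other. Call a layer $i$ \emph{high} if $T_i(x),T_i(y)\ge\lambda$, and \emph{low} otherwise. The low layers form an initial segment. We treat each term $V_{j,i}(x)-V_{j,i}(y)$ separately.

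\smallskip\noindent\emph{Step 1: low layers.}
We leave these terms unchanged. By Lemma~\ref{lem:last} and $Z_i\ge H_i/16$, we have $\E|V_{j,i}(v)|\le256\,w_{j,i}(v)$. In a low layer $T_i(v)<2\lambda$, so these weights sum to at most $g_j(v,2\lambda)\le2g_j(v,\lambda)$. This is $O(d_j(x,y))$ by Lemma~\ref{lem:size}(d).

\smallskip\noindent\emph{Step 2: comparing the weights at $x$ and $y$.}
For $i\ge0$, put
\[
\theta_{j,i}=\max_{v}\ \omega_j(v,T_i(v)+2\lambda).
\]
This is nonincreasing in $i$, and $\sum_{j=1}^m\theta_{j,i}\le2\tau_i$ by Lemma~\ref{lem:scales}(a). Since $h_{j,i}(v')\le g_j(v,T_i(v)+2\lambda)$, Lemma~\ref{lem:size}(c) gives
\begin{equation}\label{eq:h}
|h_{j,i}(x)-h_{j,i}(y)|\le2\lambda\theta_{j,i}\qquad\text{for all }i\ge0.
\end{equation}
Now let $i$ be high. Then $T_i(x)$ and $T_i(y)$ differ by a factor of at most $2$, and
\begin{equation}\label{eq:high}
H_i(v),\,Z_i(v)=\Theta(\tau_iT_i(x)),\qquad w_{j,i}(v)\le h_{j,i}(v)\le3T_i(v)\,\theta_{j,i}.
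\end{equation}
Lemma~\ref{lem:scales}(c) yields $|\rho_i(x)-\rho_i(y)|\le2\lambda/T_{i+1}(x)$. Using \eqref{eq:h} and \eqref{eq:high} for layer $i+1$, we get
\[
|\rho_i(x)h_{j,i+1}(x)-\rho_i(y)h_{j,i+1}(y)|\le6\lambda\theta_{j,i+1}+\tfrac14\lambda\theta_{j,i+1}.
\]
Together with \eqref{eq:h} for layers $i-1$ and $i$, this proves the first of the bounds
\begin{equation}\label{eq:w}
|w_{j,i}(x)-w_{j,i}(y)|\le16\lambda\theta_{j,i-1},\qquad\Delta_i=O(\lambda\tau_i).
\end{equation}
For the second, sum the first over $j\ge1$, and bound the change of $w_{0,i}$ by this sum plus $|H_i(x)-H_i(y)|\le2\tau_i\lambda$.

\smallskip\noindent\emph{Step 3: one high layer.}
We show that for high $i$ the term $V_{j,i}(x)-V_{j,i}(y)$ is equivalent to a chain of expected length $O(\lambda\theta_{j,i-1})$.

If exactly one of $J_i(x),J_i(y)$ equals $j$, we leave the term unchanged. By Lemma~\ref{lem:clocks}, \eqref{eq:high}, and \eqref{eq:w}, this has probability $O\bigl(\lambda\theta_{j,i-1}/(\tau_iT_i(x))\bigr)$. By Lemma~\ref{lem:last}, the conditional expected length is $O(\tau_iT_i(x))$.

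Both equal $j$ with probability $O(\theta_{j,i-1}/\tau_i)$, by \eqref{eq:high}. In this case, let $r=\min\{\last_i(x),\last_i(y)\}$. Replace the parts of the two vertical paths between layers $i-1$ and $r$ by the edge from $(x,i-1)$ to $(y,i-1)$ and the edge from $(y,r)$ to $(x,r)$. The new chain is equivalent to the old one, and the two edges have total length at most $32\lambda\tau_i$.

A vertical part remains only if $r<I$ and exactly one of the agents draws $0$ in layer $r+1$. Its length is therefore at most
\[
\sum_{t=i+1}^I\ \sum_v\ \mathbf 1[J_t(v)=0\ne J_t(v')]\cdot H_{\last_t(v)}(v).
\]
This sum is independent of the draws in layer $i$, and the two factors of each summand are independent. By Lemmas~\ref{lem:last} and~\ref{lem:clocks} and by \eqref{eq:w}, a summand has expectation at most $(2\Delta_t/Z_t(v))\cdot16H_t(v)=O(\lambda\tau_t)$. As the $\tau_t$ decrease geometrically, the conditional expected length of the new chain is $O(\lambda\tau_i)$. Both cases thus contribute $O(\lambda\theta_{j,i-1})$.

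\smallskip\noindent\emph{Step 4: summing over the high layers.}
Layer $i$ contributes only if $w_{j,i}(v)>0$ for some $v$. Fix $v$, and let $i_1<i_2<\cdots$ be the high layers with this property. In each of them $\omega_j(v,T_{i+1}(v))<\omega_j(v,T_i(v))/2$, by the definition of the weights. Hence $\omega_j(v,T_{i_r}(v))\le2^{1-r}\omega_j(v,\lambda)$.

For high $i$ we also have $\theta_{j,i}\le2\omega_j(v,T_i(v))$. For the term of $v$ in the maximum this is monotonicity. For the term of $v'$ it follows from
\[
\omega_j(v',T_i(v')+2\lambda)\le\frac{g_j(v,T_i(v')+3\lambda)}{T_i(v')+2\lambda}\le\tfrac32\,\omega_j(v,T_i(v)).
\]
So $\theta_{j,i_r-1}\le\theta_{j,i_{r-1}}\le2^{3-r}\omega_j(v,\lambda)$ for $r\ge2$, and
\[
\sum_r\lambda\,\theta_{j,i_r-1}\le\lambda\theta_{j,0}+4\lambda\,\omega_j(v,\lambda)=O(d_j(x,y))
\]
by Lemma~\ref{lem:size}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
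Orient each pair of agents arbitrarily, and consider the $\Gamma$-valued combination of edges
\[
\Phi=\sum_{j=1}^m\sum_{(x,y)}\varphi_j(x,y)\,K_j(x,y).
\]
By Lemma~\ref{lem:edge} and subadditivity of the norm, its expected cost is at most a constant times $\sum_j\sum_{(x,y)}\|\varphi_j(x,y)\|\,d_j(x,y)$. This bound does not depend on $I$. Fix a realization that meets it. The net outflows of $\Phi$ are those of
\[
\sum_j\sum_{(x,y)}\varphi_j(x,y)\bigl(V_j(x)-V_j(y)\bigr)=\sum_{x\in N}\mu(x)\sum_jV_j(x),
\]
namely $\mu(x)$ at $(x,0)$, $-\mu(x)$ at $(x,I)$, and zero elsewhere. Adding a copy of $\varphi_1$ in layer $I$ therefore gives a flow for $\mu$. The cost of this copy is proportional to $\tau_I$ and tends to zero as $I$ grows. Finally, multiply all edge lengths by $31$ and apply Lemma~\ref{lem:noshortcut}.
\end{proof}

\section{Balanced Clusterings from Rankings}\label{sec:rule}

Three ingredients remain. The first reduces proportionality to selecting a member from each of several disjoint groups. This is the approach of \citet{EM}, except that our groups are formed without distances.

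\begin{lemma}\label{lem:groups}
There are disjoint groups of $\lceil\ell\rceil$ agents each, depending only on the profile and $k$, such that any $k$ agents that include a member of every group are $7$-proportional in every consistent metric space.
\end{lemma}
\begin{proof}
For each triple $(x,y,z)$ for which some consistent pseudometric has $d(x,y)<d(x,z)$, choose one such pseudometric. Let $d_0$ be their sum. Then $d_0$ is consistent, and
\begin{equation}\label{eq:generic}
d_0(x,z)\le d_0(x,y)\quad\text{implies}\quad d(x,z)\le d(x,y)\text{ for all consistent }d.
\end{equation}
Repeat the following while at least $\lceil\ell\rceil$ agents remain. For each remaining $x$, let $B_x$ consist of the first $\lceil\ell\rceil$ remaining agents in $\succ_x$, and let $r_0(x)=\max_{u\in B_x}d_0(x,u)$. Choose $x$ minimizing $r_0(x)$, make $B_x$ a group, and remove its members.

Now consider a consistent space $(\mathcal X,d)$, a set $S$ of at least $\ell$ agents, and $c\in\mathcal X$. Some group meets $S$. Let $B_x$ be the first such group, and let $y\in B_x\cap S$. Define $r(v)=\max_{u\in B_v}d(v,u)$ for the round in which $B_x$ is chosen. Put $a=d(y,c)$ and $b=d(z,c)$, where $z$ is a member of $S$ farthest from $c$.

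All of $S$ is present in this round, so $r(y)\le a+b$. We have $d_0(y,x)\le r_0(x)\le r_0(y)$, so \eqref{eq:generic} gives $d(y,x)\le r(y)$. Hence $r(x)\le d(x,y)+r(y)\le2r(y)$. A center $w\in B_x$ thus satisfies
\[
d(y,w)\le d(y,x)+r(x)\le3(a+b)\qquad\text{and}\qquad d(z,w)\le4(a+b).
\]
If $3b\le4a$, then $d(y,w)\le7a$. Otherwise $d(z,w)\le7b$.
\end{proof}

Let $\mathcal P$ be the compact convex set of lotteries over outcomes that select each agent with probability $k/n$ and always select a member of each group. For the rest of this section, except in Lemma~\ref{lem:minimax}, let $\Gamma=\mathbb R/\ell\mathbb Z$, let $\|t\|$ be the distance from $t$ to the nearest multiple of $\ell$, and let $\mu(x)=1$ for every agent. The second ingredient turns flows into lotteries.

\begin{lemma}\label{lem:round}
Suppose that a graph carries a flow for $\mu$ of cost $c$, and that every path between agents $x$ and $y$ in it has length at least $D(x,y)$. Then some lottery in $\mathcal P$ has expected cost at most $2c$ with respect to $D$.
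\end{lemma}
\begin{proof}
If the support of the flow contains a cycle, orient the cycle and represent its flow values in $(0,\ell)$. Add a common real number to these values, keeping them in $[0,\ell]$. The cost is concave in this number, so one of the two extreme choices removes an edge from the support without raising the cost. We may thus assume that the support is a forest.

Root each tree, counting isolated vertices as trees, and let $N_e$ be the set of agents below the edge $e$. Flow conservation shows that the number of agents in each tree is a multiple of $\ell$, and that the flow on $e$ has norm $\bigl\||N_e|\bigr\|$.

The sets $N_e$ and the agent sets of the trees form a laminar family. The groups of Lemma~\ref{lem:groups} form another. The incidence matrix of a union of two laminar families is totally unimodular \citep[see][]{BCKM}. Hence the polytope of all $z\in[0,1]^N$ with
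\[
\lfloor|A|/\ell\rfloor\le\sum_{x\in A}z_x\le\lceil|A|/\ell\rceil\qquad\text{for every set $A$ in either family}
\]
has integral vertices. It contains the vector with all entries $k/n$. Writing this vector as a convex combination of vertices gives a random set $W$ of $k$ agents that has the required marginals and meets every group.

Let each agent supply one real unit, and let each center absorb $\ell$ units. Supply and absorption agree in each tree. Routing the supply along the forest sends the amount $\bigl||N_e|-\ell\,|W\cap N_e|\bigr|$ across $e$. If $t\in[0,\ell)$ is the remainder of $|N_e|$ modulo $\ell$, this amount has expectation $2t(\ell-t)/\ell\le2\|t\|$. The routing thus has expected cost at most $2c$. Decomposing it into paths gives a balanced assignment to $W$ whose cost in $D$ is no larger than that of the routing. Replace this assignment by a cheapest vertex of the assignment polytope.
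\end{proof}

The third ingredient is the minimax theorem.

\begin{lemma}\label{lem:minimax}
Let $\mu$ be any demand. Let $\mathcal Q$ be a compact convex set of lotteries over finitely many solutions, with an expected cost $\cost_d(p)$ that is linear in $d$. Suppose that for all consistent $d_1,\dots,d_m$ and all $\varepsilon>0$, some $p\in\mathcal Q$ satisfies
\[
\sum_j\cost_{d_j}(p)\le C'\sum_j\flow_\mu(d_j)+\varepsilon.
\]
Then a single $p\in\mathcal Q$ satisfies $\cost_d(p)\le C'\flow_\mu(d)$ for all consistent $d$.
\end{lemma}
\begin{proof}
Fix $d_1,\dots,d_m$. For a probability vector $a$, the assumption applied to $a_1d_1,\dots,a_md_m$ gives
\[
\min_{p\in\mathcal Q}\ \sum_ja_j\bigl(\cost_{d_j}(p)-C'\flow_\mu(d_j)\bigr)\le0.
\]
By von Neumann's minimax theorem, some $p$ makes all $m$ differences nonpositive. The closed sets $\{p\in\mathcal Q:\cost_d(p)\le C'\flow_\mu(d)\}$ thus have the finite intersection property. By compactness they have a common point.
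\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:merge} and Lemma~\ref{lem:round}, the assumption of Lemma~\ref{lem:minimax} holds for $\mathcal Q=\mathcal P$ and $C'=2C_1$. The resulting lottery depends only on the profile and $k$, and the rule returns it. Membership in $\mathcal P$ gives (ii) and (iii).

For (i), it remains to check that $\flow_\mu(d)\le2\OPT$. Take a balanced assignment $\sigma$ to centers $c_1,\dots,c_k\in\mathcal X$, and let $a_t$ be an agent closest to $c_t$. Then $d(x,a_t)\le2d(x,c_t)$ for every agent $x$. Send $\sigma(x,t)$ units from $x$ to $a_t$. The net outflow of each agent is $1$ minus a multiple of $\ell$, so this is a flow for $\mu$, and it costs at most twice as much as $\sigma$. The theorem follows with $C=4C_1$.
\end{proof}

\section{Matchings, Tours, and Forests from Rankings}\label{sec:networks}

The classical heuristics that only compare distances at a common point do not have constant approximation ratios. Greedy matching has ratio $\Theta(n^{\log_2(3/2)})$ \citep{RT}, and the nearest-neighbor tour has ratio $\Theta(\log n)$ \citep{RSL}. For bipartite matching in which only one side submits rankings, every rule has distortion $\Omega(\log n)$ \citep{ACR}. When all points submit rankings, there is no such obstacle.

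\begin{theorem}\label{thm:networks}
For each of the following problems, there is a lottery over feasible solutions, chosen without access to distances, whose expected length is $O(1)$ times the optimum in every pseudometric consistent with the profile:
\begin{enumerate}[label=(\roman*),nosep]
\item finding a shortest perfect matching of $N$, for even $n$;
\item finding a shortest forest on $N$ that connects each of some given pairs of agents;
\item finding a shortest tour through $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Theorem~\ref{thm:main} with $k=n/2$, and match agents that are assigned to the same center. The matching is no longer than the cost of the outcome, and $\OPT$ is at most the length of any perfect matching.

For (ii), let there be $r$ given pairs. Take $\Gamma=(\mathbb Z/2\mathbb Z)^r$, with norm $1$ on every nonzero element, and let $\mu(x)$ indicate the pairs that contain $x$. A feasible forest carries a flow for $\mu$, obtained by sending the $t$-th unit vector along the path that joins the $t$-th pair. So $\flow_\mu(d)$ is at most the optimum. Conversely, the support of the flow from Theorem~\ref{thm:merge} connects every pair, since each of its components has total demand zero. Walk around a spanning tree of each component, and join the agents in the order of their first visits. This is a feasible forest on $N$, and its length in $D$ is at most twice the cost of the flow. Lemma~\ref{lem:minimax} finishes the proof.

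For (iii), use the demand from (ii) with all pairs of agents. Every tour connects all pairs, so $\flow_\mu(d)$ is at most the optimum. All agents now lie in one component, and closing the walk gives a tour with the same bound.
\end{proof}

\section{Conclusion}

Fairness and efficiency from rankings remain compatible for any number of centers, provided that the centers serve equal shares of the agents and fairness is measured with the quota $n/k$. Three questions seem especially natural. Our rule comes from a minimax argument; can a rule with the same guarantees be computed in polynomial time, or be described as simply as \PV{}? If equal selection probabilities are dropped, is constant balanced distortion possible deterministically? Finally, Theorem~\ref{thm:common} uses that the agents rank one another. Does a constant bound survive when they rank only a separate set of candidates?

\end{document}
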